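# Truncation and superposition in W(0,T) for the heat equation with L² boundary controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** The space $W(0,T)$ of parabolic control theory is known not to be stable under taking the positive part. We ask whether the functions that a boundary control actually produces behave better, and we show that they do. Let $w$ solve the heat equation in a bounded Lipschitz domain, with square integrable source and Neumann datum and with initial value in $H^1(\Omega)$. Then $\Phi(w)$ belongs to $W(0,T)$ for every Lipschitz function $\Phi:\mathbb R\to\mathbb R$, with a linear estimate, although $\partial_t w$ need not be integrable. Finite maxima and minima of such solutions belong to $W(0,T)$, too. This covers differences of bounded states of semilinear equations with a common initial value. Counterexamples show that the Sobolev order of the source, of the initial value and, in dimension at least two, of the Neumann datum cannot be lowered. They also show that the only continuous functions operating on the whole of $W(0,T)$ are affine.

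**Keywords:** semilinear parabolic equation, boundary control, positive part, superposition operator, Lipschitz domain

## 1. Introduction

The subject of this paper is the time regularity of truncated states in parabolic boundary control. A model problem shows where the question comes from. Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with boundary $\Gamma$, put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, and let $y_u$ solve

$$
\partial_t y-\Delta y=0\ \text{ in }Q,\qquad \partial_n y+y^3=u\ \text{ in }\Sigma,\qquad y(\cdot,0)=0. \tag{1.1}
$$

The natural state space is

$$
W(0,T)=\{y\in L^2(0,T;V):\partial_t y\in L^2(0,T;V^*)\},\qquad V=H^1(\Omega).
$$

Casas and Tröltzsch (2019) control such equations under the mixed constraint $u_a\le u\le u_d+y_u$. Their theory rests on a comparison theorem, which is proved by testing with the positive part of $w=y_u-y_{\tilde u}$. In Remark 1 of that paper, it is asserted that $w^+\in W(0,T)$ for every $w\in W(0,T)$.

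In this generality the assertion is false, by a counterexample of Wachsmuth (2016). The comparison theorem is not affected, because Wachsmuth also proved that the required integration by parts is valid regardless. His example, however, solves a heat equation with a very rough source, whereas the function $w$ above is driven only by square integrable boundary data. So we ask: *is the assertion true for the functions to which it is applied?*

In terms of temperatures, $\int_\Omega w^+dx$ is the heat that one state holds in excess of the other. It is lost by conduction through the moving surface $\{w=0\}$. The equation immediately shows that the rate of loss is integrable in time. Membership of $w^+$ in $W(0,T)$ requires the rate to be square integrable, however complicated the surface becomes near $\Gamma$.

The positive result we know of requires $\partial_t w\in L^2(Q)$, see Wachsmuth (2016), Corollary 2.3. It does not apply here, since even a continuous control can produce $\partial_t w\notin L^1(Q)$. For smooth truncations, it is customary to enlarge the space and admit time derivatives in $L^2(0,T;V^*)+L^1(Q)$; see Droniou, Porretta and Prignet (2003) for the Dirichlet case. The failure of another basic operation in spaces of this type, extension by zero, was recently established by Choi, Kim and Woo (2026).

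We answer the question affirmatively, and for all Lipschitz functions at once. Our main result, Theorem 4.3, is the estimate

$$
\|\Phi(w)-\Phi(0)\|_{W(0,T)}\le C\,\operatorname{Lip}(\Phi)\,\big(\|f\|_{L^2(Q)}+\|u\|_{L^2(\Sigma)}+\|w_0\|_{H^1(\Omega)}\big) \tag{1.2}
$$

for the solution of the heat equation with source $f$, Neumann datum $u$ and initial value $w_0$. Theorem 4.2 shows that these solutions generate a vector lattice inside $W(0,T)$. Section 3 shows that the Sobolev orders on the right of (1.2) are optimal (for $u$, if $N\ge2$), and that $\Phi$ cannot in general be allowed to depend on $(x,t)$ in a Lipschitz way.

The difficulty is that the dyadic boundary layers make contributions to $\partial_t\Phi(w)$ which are square summable, but not summable. We prove that they are almost orthogonal in time. For $\Phi(w)=w^+$, the mechanism is the one behind the boundedness of $w\mapsto w^+$ in Besov spaces of order greater than one, due to Bourdaud and Meyer (1991), Oswald (1992) and Savaré (1996). For a general Lipschitz function it is not available, and the regularity has to come from averaging in space. The splitting that we use for this is modelled on the averaging lemmas of Golse, Lions, Perthame and Sentis (1988) and on the total variation estimates of Nourdin and Poly (2013).

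## 2. The state equation and weighted estimates

Our applications concern the equation

$$
\partial_t y-\Delta y+d(x,t,y)=0\ \text{ in }Q,\qquad \partial_n y+b(x,t,y)=u\ \text{ in }\Sigma,\qquad y(\cdot,0)=y_0. \tag{2.1}
$$

**Assumption 1**

- *$\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded Lipschitz domain, $0<T<\infty$, and $y_0\in L^\infty(\Omega)$.*
- *The functions $d$ and $b$ are measurable in $(x,t)$ and integrable for $y=0$. For every $M>0$, they are Lipschitz in $y\in[-M,M]$, uniformly in $(x,t)$.*

By a *state* we mean a weak solution of (2.1) in $W(0,T)\cap L^\infty(Q)$ for some $u\in L^2(\Sigma)$. Conditions for its existence are given in Casas and Tröltzsch (2019), Theorem 2.1. Most of the work concerns the linear problem

$$
\partial_t w-\Delta w=f\ \text{ in }Q,\qquad \partial_n w=u\ \text{ in }\Sigma,\qquad w(\cdot,0)=w_0. \tag{2.2}
$$

Let $\mathcal S\subset W(0,T)$ be the space of its weak solutions for which

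$$
\|w\|_{\mathcal S}:=\|f\|_{L^2(Q)}+\|u\|_{L^2(\Sigma)}+\|w_0\|_{H^1(\Omega)}<\infty .
$$

Unless indicated otherwise, $C$ depends only on $\Omega$ and $T$. We write $\delta(x)=\operatorname{dist}(x,\Gamma)$. For a function $q$ on $\Omega\times\mathbb R$, we denote by $\hat q$ its Fourier transform in time and put $D_hq(x,t)=q(x,t+h)-q(x,t)$. For $E\subset\Omega$, we set

$$
\|q\|_E=\|q\|_{L^2(E\times\mathbb R)},\qquad
[q]_E^2=\int_{\mathbb R}\frac{\|D_hq\|_E^2}{|h|^{5/2}}\,dh=c\int_E\int_{\mathbb R}|\tau|^{3/2}|\hat q(x,\tau)|^2\,d\tau dx .
$$

If $\Phi$ is Lipschitz, then $\Phi'$ is a Borel representative of its derivative with $|\Phi'|\le\operatorname{Lip}(\Phi)$. The usual chain rule holds a.e. for functions in $H^1$, and $[\Phi(q)]_E\le\operatorname{Lip}(\Phi)[q]_E$.

**Theorem 2.1 (Decomposition)** *Every $w\in\mathcal S$ is the restriction to $Q$ of a sum $z+v$, where $z$ and $v$ depend linearly on $w$,*

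$$
\partial_t z-\Delta z+z=0\quad\text{in }\Omega\times\mathbb R,
$$

*and*

$$
\|v\|_{L^2(\mathbb R;H^2(\Omega))}+\|\partial_t v\|_\Omega+\|z\|_{L^2(\mathbb R;V)}+[z]_\Omega+\|\delta^{1/2}\nabla^2z\|_\Omega\le C\|w\|_{\mathcal S}. \tag{2.3}
$$

**Proof** Extend $w_0$ to $H^1(\mathbb R^N)$ by a bounded linear operator. With this initial value, solve $\partial_t v-\Delta v+v=(f+w)1_Q$ in $\mathbb R^N\times(0,T)$. The norm of $v$ in $L^2(0,T;H^2(\mathbb R^N))\cap H^1(0,T;L^2(\mathbb R^N))$ is at most $C\|w\|_{\mathcal S}$. We extend $v$ to all times by reflection and a cutoff.

Put $g=u-\partial_n v$ on $\Sigma$ and $g=0$ at all other times. Then $\|g\|_{L^2(\Gamma\times\mathbb R)}\le C\|w\|_{\mathcal S}$. Let $z$ vanish for $t\le0$ and solve $\partial_t z-\Delta z+z=0$, $\partial_n z=g$ for $t>0$. By uniqueness, $z=w-v$ in $Q$. The energy estimate gives $z\in L^2(\mathbb R;V)\cap H^1(\mathbb R;V^*)$. Hence, for a.a. $\tau$,

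$$
-\Delta\hat z+(1+i\tau)\hat z=0\ \text{ in }\Omega,\qquad \partial_n\hat z=\hat g\ \text{ on }\Gamma .
$$

Now (2.3) follows from Lemma 4 of the Appendix and Plancherel's theorem. □

From now on, $w\in\mathcal S$ is identified with its extension $z+v$.

We fix a Whitney decomposition $\mathcal K$ of $\Omega$, see Stein (1970), Chapter VI. After subdividing finitely many cubes, every $K\in\mathcal K$ has side length $\ell=\ell_K=2^{-k}$ with $k\ge0$. Let $\mathcal K_k$ be the finite set of cubes of side $2^{-k}$. The open concentric cubes $K^*=\frac98K$ and $K^{**}=\frac65K$ lie in $\Omega$ and have bounded overlap, and $\delta$ is comparable to $\ell_K$ on them. There is a partition of unity $\chi_K\in C_c^\infty(K^*)$ with $0\le\chi_K\le1$ and $|\nabla\chi_K|\le C/\ell_K$.

For $w\in\mathcal S$ and $K\in\mathcal K$, define

$$
M_K^2=\ell\,\|\nabla^2z\|_{K^{**}}^2+\|z\|_{K^*}^2+\|\nabla^2v\|_{K^*}^2+\|\partial_t v\|_{K^*}^2+[w]_{K^*}^2 .
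$$

Each $M_K$ is a seminorm in $w$, and (2.3) gives

$$
\sum_{K\in\mathcal K}M_K^2\le C\|w\|_{\mathcal S}^2. \tag{2.4}
$$

We also put

$$
r=\partial_t w-\Delta z=\partial_t v-z,\qquad A_K(t)=\ell^{N/2}\sup_{K^*}\big(|\nabla^2z(t)|+\ell\,|\nabla^3z(t)|\big).
$$

**Lemma 1 (Local estimates)** *For all $K\in\mathcal K$ and $h>0$,*

$$
\|r\|_{K^*}+\|\nabla^2v\|_{K^*}+[w]_{K^*}\le CM_K, \tag{2.5}
$$

$$
\|A_K\|_{L^2(\mathbb R)}+\|\partial_t w\|_{K^*}+\|\nabla^2w\|_{K^*}\le C\ell^{-1/2}M_K, \tag{2.6}
$$

$$
\|D_h\Delta z\|_{K^*}\le Ch\ell^{-2}\,\ell^{-1/2}M_K. \tag{2.7}
$$

**Proof** Estimate (2.5) follows from the definitions. If $Y$ is a second spatial derivative of $z$, then $e^tY$ solves the heat equation. Since $\ell\le1$, the classical interior estimates give

$$
\sup_{K^*}\big(|Y(t)|+\ell|\nabla Y(t)|+\ell^2|\partial_tY(t)|\big)^2\le C\ell^{-N-2}\int_{t-\ell^2}^t\int_{K^{**}}Y^2\,dxds .
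$$

Integration over $t\in\mathbb R$ bounds $\|A_K\|_{L^2(\mathbb R)}$ and $\ell^2\|\partial_t\Delta z\|_{K^*}$ by $C\ell^{-1/2}M_K$. The second bound implies (2.7). The rest of (2.6) follows from $\partial_t w=\Delta z+r$ and $w=z+v$. □

## 3. Rough data and counterexamples

Before proving (1.2), we show what cannot be expected. Let $e^{t\Delta}$ be the Neumann heat semigroup. It is contractive in every $L^p(\Omega)$, strongly continuous in $L^2(\Omega)$ and in $V^*$, and compact in $L^2(\Omega)$ for $t>0$. For $0<t\le T$, it maps $V^*$ to $L^2(\Omega)$ with norm at most $Ct^{-1/2}$.

If $\Phi(w)\in W(0,T)$, then $I(t)=\int_\Omega\Phi(w(t))\,dx$ belongs to $H^1(0,T)$. In Theorems 3.1 and 3.2 the function $I$ is continuous, so that

$$
\sup_{0\le t<t+h\le T}h^{-1/2}\,|I(t+h)-I(t)|<\infty \tag{3.1}
$$

is necessary for $\Phi(w)\in W(0,T)$. Moreover, for $w\in W(0,T)$, the relations $w^+\in W(0,T)$ and $|w|\in W(0,T)$ are equivalent.

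**Theorem 3.1 (Rough initial values)** *Let $w(t)=e^{t\Delta}w_0$.*

*(i) If $\Phi:\mathbb R\to\mathbb R$ is continuous and not affine, then $\Phi(w)\notin W(0,T)$ for some $w_0\in C(\bar\Omega)$.*

*(ii) There is $w_0\in\bigcap_{\theta<1}C^{0,\theta}(\bar\Omega)$ such that $w^+\notin W(0,T)$.*

**Proof** (i) There is a number $r_0$ such that $\Phi$ is not affine in any neighborhood of $r_0$. Fix $x_0\in\Omega$ and let $X=\{w_0\in C(\bar\Omega):w_0(x_0)=r_0\}$. Let $X_m$ be the closed subset of $X$ defined by

$$
\Big|\int_\Omega\big(\Phi(e^{t\Delta}w_0)-\Phi(w_0)\big)\,dx\Big|\le m\sqrt t\qquad\forall t\in[0,T]. \tag{3.2}
$$

If the claim is false, then $X=\bigcup_m X_m$ by (3.1). By Baire's theorem, some $X_m$ contains a ball of $X$, say with center $w_0$ and radius $4\varepsilon$.

Choose an open cube $B$ with $\bar B\subset\Omega\setminus\{x_0\}$ and $|w_0-r_0|<\varepsilon$ on $B$. Inequality (3.2) is preserved under bounded a.e. convergence. It therefore holds for every measurable function that equals $w_0$ outside $B$ and differs from it by at most $3\varepsilon$ in $B$.

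For $|s-r_0|<\varepsilon$ and $0<a<\varepsilon$, we apply this to the functions that equal $s+a\operatorname{sgn}\sin(kx_1)$ in $B$. As $k\to\infty$, they converge weakly to the function $\tilde w_0$ that equals $s$ in $B$ and $w_0$ elsewhere. Compactness of the semigroup yields, for $t>0$,

$$
\Big|\int_\Omega\big(\Phi(e^{t\Delta}\tilde w_0)-\Phi(\tilde w_0)\big)dx-|B|\Big(\frac{\Phi(s+a)+\Phi(s-a)}2-\Phi(s)\Big)\Big|\le m\sqrt t .
$$

Letting $t\to0$, we find $\Phi(s+a)+\Phi(s-a)=2\Phi(s)$. Thus $\Phi$ is affine near $r_0$, a contradiction.

(ii) Take nonzero functions $\xi_n\in C_c^\infty(\Omega)$, $n\ge2$, with disjoint supports, and put $\gamma_n=\frac14\|\xi_n\|_{L^1}$. For large $k$, we have $\|\xi_n\sin(kx_1)\|_{L^1}\ge2\gamma_n$. An integration by parts gives $\|\xi_n\sin(kx_1)\|_{V^*}\le C_n/k$. Hence there is $L_n>0$, independent of $k$, such that for large $k$

$$
\|e^{t\Delta}(\xi_n\sin(kx_1))\|_{L^1}\le\gamma_n\qquad\text{at }t=L_n^2/k^2 .
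$$

Put $\psi_n=nL_n(\gamma_nk_n)^{-1}\xi_n\sin(k_nx_1)$ and $t_n=L_n^2/k_n^2$. Here $k_n$ is so large that the preceding estimates hold, $t_n\le T$, and $\|\psi_n\|_{C^{0,1-1/n}}\le2^{-n}$. Then $w_0=\sum_n\psi_n$ has the stated regularity. Since the supports are disjoint and the semigroup contracts $L^1(\Omega)$,

$$
\|w_0\|_{L^1}-\|w(t_n)\|_{L^1}\ge\|\psi_n\|_{L^1}-\|e^{t_n\Delta}\psi_n\|_{L^1}\ge n\sqrt{t_n}.
$$

So (3.1) fails for $\Phi=|\cdot|$. □

By (i), the only continuous functions that operate on $W(0,T)$ are affine. This is a parabolic counterpart of the degeneracy found by Dahlberg (1979) in Sobolev spaces of higher order. The initial value in (ii) belongs to $H^s(\Omega)$ for every $s<1$.

**Theorem 3.2 (Rough sources and controls)** *Suppose that $\gamma\in V^*$ is not a finite measure on $\bar\Omega$, that is,*

$$
\sup\{\langle\gamma,\phi\rangle:\phi\in C^1(\bar\Omega),\ |\phi|\le1\}=\infty .
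$$

*Then there is $a\in L^2(0,T)$ such that $w(t)=\int_0^ta(s)e^{(t-s)\Delta}\gamma\,ds$ belongs to $W(0,T)$, but $w^+$ does not.*

**Proof** For any $a\in L^2(0,T)$, the function $w\in W(0,T)$ is the weak solution with right-hand side $a(t)\gamma$. Let $\omega(h)=\int_0^he^{s\Delta}\gamma\,ds\in L^2(\Omega)$. As $h\to0$, we have $\omega(h)/h\to\gamma$ in $V^*$, and therefore $\|\omega(h)\|_{L^1}/h\to\infty$.

Put $t_n=2^{-n}T$, $n\ge1$. Choose $0<h_n<t_n$ successively such that $\|\omega(h_n)\|_{L^1}\ge n2^nh_n$ and such that $b_n=n\sqrt{h_n}$ satisfies $b_{n+1}\le b_n/5$. Let $a$ equal $a_n=b_n/\|\omega(h_n)\|_{L^1}$ on $(t_n,t_n+h_n)$ and zero elsewhere. Then $a_n^2h_n\le4^{-n}$, so $a\in L^2(0,T)$. Moreover,

$$
\|w(t_n)\|_{L^1}\le\sum_{j>n}b_j\le\frac{b_n}4,\qquad w(t_n+h_n)=e^{h_n\Delta}w(t_n)+a_n\omega(h_n).
$$

Consequently, $\|w(t_n+h_n)\|_{L^1}-\|w(t_n)\|_{L^1}\ge\frac n2\sqrt{h_n}$, and (3.1) fails for $\Phi=|\cdot|$. □

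For every $s\in(0,\frac12]$, the space $H^s(\Omega)^*$ contains elements that are not measures, and so does $H^{-s}(\Gamma)$ if $N\ge2$. Thus no negative Sobolev order is admissible for $f$ in (1.2), nor for $u$ if $N\ge2$.

The last example shows that (1.2) depends on cancellation.

**Theorem 3.3 (Continuous controls)** *Let $\Omega=(0,1)$ and $T=2\pi$. There is a continuous control $u$ such that the solution of (2.2) with $f=0$ and $w_0=0$ has the following properties:*

*(i) $\partial_t w\notin L^1(Q)$;*

*(ii) $\Psi(x,t,w)\notin W(0,T)$ for some Lipschitz function $\Psi:\mathbb R^3\to\mathbb R$.*

**Proof** (i) By a theorem of Banach, any square summable sequence can be prescribed as the Fourier coefficients of a continuous real function along a lacunary sequence of positive frequencies; see Zygmund (1959), Chapter XII, §7. So there is a continuous $2\pi$-periodic function $g$ whose coefficients satisfy $g_0=0$ and $|g_{4^k}|=1/k$ for $k\ge1$. Let $u(0,t)=g(t)$ and $u(1,t)=0$. A periodic solution with these boundary data is

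$$
\tilde w(x,t)=\sum_{n\ne0}g_ne^{int}\,\frac{\cosh(\mu_n(1-x))}{\mu_n\sinh\mu_n},\qquad\mu_n=\sqrt{in}.
$$

For large $k$, $n=4^k$ and $0<x\le2^{-k}$, the $n$-th Fourier coefficient gives

$$
\int_0^{2\pi}|\partial_t\tilde w(x,t)|\,dt\ge2\pi|g_n|\,|\mu_n|\,\frac{|\cosh(\mu_n(1-x))|}{|\sinh\mu_n|}\ge c\,\frac{2^k}k .
$$

Integrating over $2^{-k-1}<x<2^{-k}$ and summing over $k$, we obtain $\partial_t\tilde w\notin L^1(Q)$. After a translation of $g$, we may assume $\tilde w(0)\in V$. Then $w=\tilde w-e^{t\Delta}\tilde w(0)$, and the time derivative of the last term is in $L^2(Q)$.

(ii) Suppose the contrary. By the closed graph theorem, $\Psi\mapsto\frac d{dt}\int_0^1\Psi(x,t,w)\,dx$ is then a bounded map from the space of bounded Lipschitz functions to $L^2(0,T)$.

The function $w$ is smooth in $Q$, and $|\partial_xw|\le M:=\max|g|$ by the maximum principle. Take $\psi\in C_c^\infty(Q)$ with $0\le\psi\le|\partial_t w|$. On the graph of $w$, define

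$$
\Psi(x,t,w(x,t))=\Lambda^{-1}\psi(x,t)\sin(\Lambda t).
$$

Consider $P=(x,t)\in\operatorname{supp}\psi$ and $P'=(x',t')\in Q$, and put $\varrho=|x-x'|+|t-t'|+|w(P)-w(P')|$. There is $\varepsilon>0$, independent of $\Lambda$, such that $\varrho\le\varepsilon$ implies

$$
|w(P')-w(P)-\partial_t w(P)(t'-t)|\le M|x'-x|+|t'-t| .
$$

In this case $\psi(P)|t-t'|\le(M+1)\varrho$, so the two values of $\Psi$ differ by at most $(M+1)\varrho+\Lambda^{-1}|\psi(P)-\psi(P')|$. If $\varrho>\varepsilon$, they differ by at most $2\Lambda^{-1}\max\psi$.

For large $\Lambda$, the function $\Psi$ is therefore bounded by $1$ and has Lipschitz constant at most $M+2$ with respect to $\varrho$. It extends to $\mathbb R^3$ with the same bounds. On the other hand,

$$
\Big\|\frac d{dt}\int_0^1\Psi(x,t,w)\,dx\Big\|_{L^1(0,T)}\to\frac2\pi\int_Q\psi\,dxdt\qquad(\Lambda\to\infty).
$$

By (i), the limit can be made arbitrarily large. This is a contradiction. □

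If $u_a<0<u_d$, a small multiple of this control satisfies $u_a\le u\le u_d+w$. The mixed constraint therefore does not exclude this behavior.

## 4. Lattice operations and superposition

### 4.1. A criterion for membership in W(0,T)

Define the cutoff functions $\zeta_0=0$ and $\zeta_n=\sum_{k<n}\sum_{K\in\mathcal K_k}\chi_K$.

**Theorem 4.1 (Almost orthogonality of boundary layers)** *Let $q\in L^2(\Omega\times\mathbb R)$, $0<\alpha\le\frac14$, and $\sum_Km_K^2<\infty$. Suppose that, for all $K\in\mathcal K$,*

$$
\ell^{1/2}\|\partial_tq\|_{K^*}+[q]_{K^*}\le m_K, \tag{4.1}
$$

*and that $F_K(t)=\int_\Omega\chi_K\,\partial_tq(t)\,dx$ satisfies*

$$
\|D_hF_K\|_{L^2(\mathbb R)}\le\ell^{(N-1)/2}m_K\,(h\ell^{-2}+\ell)^\alpha\qquad\text{for }0<h\le\ell^2. \tag{4.2}
$$

*Then $\partial_tq\in L^2(\mathbb R;V^*)$, and for every $n\ge0$*

$$
\|\partial_tq-\zeta_n\partial_tq\|_{L^2(\mathbb R;V^*)}^2\le C_\alpha\sum_{\ell_K\le2^{-n}}m_K^2. \tag{4.3}
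$$

**Proof** Put $c_k^2=\sum_{K\in\mathcal K_k}m_K^2$. In this proof, $\|\cdot\|$ is the norm of the Hilbert space $L^2(\mathbb R;V^*)$, and $\ell=2^{-k}$.

a) *Reduction to the averages $F_K$.* For $\phi\in V$, let $\phi_K$ be its mean over $K^*$. We write $(\zeta_{k+1}-\zeta_k)\partial_tq=G_k+E_k$, where

$$
\langle G_k(t),\phi\rangle=\sum_{K\in\mathcal K_k}F_K(t)\phi_K,\qquad
\langle E_k(t),\phi\rangle=\sum_{K\in\mathcal K_k}\int_\Omega\chi_K\,\partial_tq(t)\,(\phi-\phi_K)\,dx .
$$

Poincaré's inequality on $K^*$ and (4.1) give

$$
\|E_k\|\le C2^{-k/2}c_k. \tag{4.4}
$$

In a Lipschitz domain, $\int_{\{\delta<s\}}\phi^2dx\le Cs\|\phi\|_V^2$ holds for all $s>0$. Hence $\sum_{K\in\mathcal K_k}\ell^{N-1}|\phi_K|^2\le C\|\phi\|_V^2$, and

$$
\|\hat G_k(\tau)\|_{V^*}^2\le C\ell^{1-N}\sum_{K\in\mathcal K_k}|\hat F_K(\tau)|^2. \tag{4.5}
$$

b) *Low frequencies.* We have $|\hat F_K(\tau)|^2\le C\ell^N\tau^2\int_{K^*}|\hat q(x,\tau)|^2dx$. By (4.1), it follows that $\int_{|\tau|\le R}|\hat F_K|^2d\tau\le C\ell^NR^{1/2}m_K^2$. With (4.5), this yields

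$$
\|1_{\{|\tau|\le R\}}\hat G_k\|\le Cc_k\,(4^{-k}R)^{1/4}. \tag{4.6}
$$

c) *High frequencies.* If $|\tau|\ge R$, then $R\int_0^{1/R}|e^{i\tau h}-1|^2dh\ge2-2\sin1>0$. For $R\ge4^k$, we average the square of (4.2) over $0<h<1/R$. Plancherel's theorem and (4.5) give

$$
\|1_{\{|\tau|\ge R\}}\hat G_k\|\le Cc_k\,(4^kR^{-1}+2^{-k})^\alpha. \tag{4.7}
$$

d) *Summation.* Split $G_k=G_k'+G_k''$, where $G_k''$ contains the frequencies $|\tau|\ge8^k$. By (4.7),

$$
\|G_k''\|\le C2^{-\alpha k}c_k. \tag{4.8}
$$

For $j\in\mathbb Z$, let $B_j=\{4^j\le|\tau|<4^{j+1}\}$. We claim that

$$
\|1_{B_j}\hat G_k'\|\le Cc_k4^{-\alpha|j-k|}.
$$

For $j<k$, this follows from (4.6). For $j\ge k$, the left-hand side vanishes unless $4^j<8^k$. In that case $2^{-k}<4^{k-j}$, and (4.7) applies. The sets $B_j$ are disjoint, so Young's inequality for sequences gives

$$
\Big\|\sum_{n\le k<n'}G_k'\Big\|^2\le C\sum_{j\in\mathbb Z}\Big(\sum_{k\ge n}c_k4^{-\alpha|j-k|}\Big)^2\le C_\alpha\sum_{k\ge n}c_k^2 .
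$$

By (4.4), (4.8) and the Cauchy–Schwarz inequality, the sums of the $E_k$ and of the $G_k''$ obey the same bound. Thus $\zeta_n\partial_tq$ is a Cauchy sequence in $L^2(\mathbb R;V^*)$. Since $\zeta_nq\to q$ in $L^2(\Omega\times\mathbb R)$, its limit is $\partial_tq$, and (4.3) follows. □

### 4.2. Maxima and minima of solutions

For the positive part, (4.2) follows from a fact about functions of one variable.

**Lemma 2** *Let $\varphi\in H^1(\mathbb R)$ and $0<h\le H$. Then, with norms in $L^2(\mathbb R)$,*

$$
\|D_h(\varphi^+)'\|^2\le C\Big(\|D_h\varphi'\|^2+\frac1H\int_0^{2H}\|D_\eta\varphi'\|^2d\eta+\frac hH\|\varphi'\|^2\Big).
$$

**Proof** Let $Z$ be the set of all $t$ such that $\varphi$ has a zero in $[t,t+h]$. From $(\varphi^+)'=1_{\{\varphi>0\}}\varphi'$ we get $|D_h(\varphi^+)'|\le|D_h\varphi'|+1_Z|\varphi'|$. It remains to estimate the last term.

For $j\in\mathbb Z$, put $I=[jH,(j+1)H]$ and $J=[jH,(j+2)H]$. Let $c$ be the mean of $\varphi'$ over $J$, and let $e_j=\|\varphi'-c\|_{L^2(J)}$. If $Z$ meets $I$, let $t_1\le t_2$ be the first and the last zero of $\varphi$ in $J$. Then $Z\cap I\subset[t_1-h,t_2]$. Since $\int_{t_1}^{t_2}\varphi'dt=0$, we have $c^2(t_2-t_1)\le e_j^2$. Therefore,

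$$
\int_{Z\cap I}|\varphi'|^2dt\le2e_j^2+2c^2(t_2-t_1+h)\le4e_j^2+\frac hH\int_J|\varphi'|^2dt .
$$

Finally, $e_j^2\le\frac1{2H}\int_0^{2H}\int_J|D_\eta\varphi'|^2dt\,d\eta$. Summation over $j$ proves the lemma. □

**Theorem 4.2 (Lattice property)** *There is a vector space $\mathcal L$ with $\mathcal S\subset\mathcal L\subset W(0,T)$ such that $q\in\mathcal L$ implies $q^+\in\mathcal L$. In particular, every function formed from finitely many elements of $\mathcal S$ by linear combinations, maxima and minima belongs to $W(0,T)$.*

**Proof** Let $\mathcal L$ consist of the restrictions to $Q$ of all $q\in L^2(\mathbb R;V)$ that satisfy (4.1) and

$$
\|D_h\partial_tq\|_{K^*}\le\ell^{-1/2}m_K\,(h\ell^{-2}+\ell)^\alpha\qquad(K\in\mathcal K,\ 0<h\le\ell^2) \tag{4.9}
$$

for some $\alpha\in(0,\frac14]$ and some square summable family $(m_K)$. Because $h\ell^{-2}+\ell\le2$, the exponent can be decreased at the cost of a constant. Hence $\mathcal L$ is a vector space.

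Up to a constant factor, (4.9) implies (4.2), so $\mathcal L\subset W(0,T)$ by Theorem 4.1. For $w\in\mathcal S$, we have $\partial_t w=\Delta z+r$. Lemma 1 gives (4.1) and (4.9) with $\alpha=\frac14$ and $m_K=CM_K$. Thus $\mathcal S\subset\mathcal L$.

Now let $q$ satisfy (4.1) and (4.9). Clearly, $q^+\in L^2(\mathbb R;V)$ satisfies (4.1). Put $s=h\ell^{-2}\le1$ and $H=\ell^2s^{1/2}$, so that $h\le H\le\ell^2$. We apply Lemma 2 to $q(x,\cdot)$ and integrate over $x\in K^*$. Using $\|D_\eta\partial_tq\|_{K^*}\le2\|D_{\eta/2}\partial_tq\|_{K^*}$ for $\eta\le2H$, we obtain

$$
\|D_h\partial_tq^+\|_{K^*}\le C\ell^{-1/2}m_K\big((s^{1/2}+\ell)^\alpha+s^{1/4}\big)\le C\ell^{-1/2}m_K(s+\ell)^{\alpha/2}.
$$

This is (4.9) with exponent $\alpha/2$. □

### 4.3. Lipschitz functions of a solution

If $\Phi$ is only Lipschitz, then $\Phi'$ is an arbitrary bounded function, and Lemma 2 has no analogue. We show that the spatial averages $F_K$ are nevertheless regular. Put

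$$
\|\psi\|_{1,K}=\ell^{-2}\|\psi\|_{L^2(K^*)}+\ell^{-1}\|\nabla\psi\|_{L^2(K^*)} .
$$

**Lemma 3 (Stability of averages)** *Let $\operatorname{Lip}(\Phi)\le1$, $p\in C^3(\overline{K^*})$, $q\in H^1(K^*)$, and $A=\ell^{N/2}\sup_{K^*}(|\nabla^2p|+\ell|\nabla^3p|)$. Then*

$$
\Big|\int_{K^*}\chi_K\big(\Phi'(q)-\Phi'(p)\big)\Delta p\,dx\Big|\le C\ell^{N/2}A^{4/5}\|q-p\|_{1,K}^{1/5}.
$$

No lower bound on $|\nabla p|$ is required. The reason is that $\partial_i^2p$ is small on average where $\partial_ip$ is small.

**Proof** The case $A=0$ is trivial. Otherwise, we rescale $x$ by $\ell$, divide $p$ and $q$ by $a=\ell^{2-N/2}A$, and replace $\Phi$ by $\Phi(a\,\cdot)/a$. This reduces the claim to $\ell=A=1$. Put $e=\|q-p\|_{1,K}$. We may assume $0<e\le1$, since the integral is bounded by $C$ and vanishes for $e=0$.

Fix an index $i$ and $0<\varepsilon\le1$, and write $\chi=\chi_K$. We split

$$
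\chi\,\partial_i^2p=\chi\rho\,\partial_i^2p+\psi\,\partial_ip,\qquad
\rho=\frac{\varepsilon^2}{\varepsilon^2+(\partial_ip)^2},\qquad
\psi=\frac{\chi\,\partial_i^2p\,\partial_ip}{\varepsilon^2+(\partial_ip)^2}.
$$

Since $\rho\,\partial_i^2p=\partial_i\big(\varepsilon\arctan(\partial_ip/\varepsilon)\big)$, an integration by parts gives

$$
\int\chi\rho\,(\partial_i^2p)^2dx=-\int\partial_i(\chi\,\partial_i^2p)\,\varepsilon\arctan(\partial_ip/\varepsilon)\,dx\le C\varepsilon .
$$

By the Cauchy–Schwarz inequality, the first term of the splitting contributes at most $C\varepsilon^{1/2}$ to the integral in the lemma.

For the second term, we use the identity

$$
\big(\Phi'(q)-\Phi'(p)\big)\partial_ip=\partial_i\big(\Phi(q)-\Phi(p)\big)-\Phi'(q)\,\partial_i(q-p).
$$

The function $\psi$ has compact support, $|\psi|\le C/\varepsilon$, and $|\partial_i\psi|\le C/\varepsilon^2$. Hence

$$
\Big|\int\psi\big(\Phi'(q)-\Phi'(p)\big)\partial_ip\,dx\Big|\le\int\big(|\partial_i\psi||q-p|+|\psi||\partial_i(q-p)|\big)dx\le Ce\,\varepsilon^{-2}.
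$$

We take $\varepsilon=e^{2/5}$ and sum over $i$. □

We can now prove the main result.

**Theorem 4.3 (Lipschitz superposition)** *Let $\Phi:\mathbb R\to\mathbb R$ be Lipschitz.*

*(i) For every $w\in\mathcal S$, we have $\Phi(w)\in W(0,T)$ and*

$$
\|\Phi(w)-\Phi(0)\|_{W(0,T)}\le C\operatorname{Lip}(\Phi)\,\|w\|_{\mathcal S},
$$

*where $C$ depends only on $\Omega$ and $T$.*

*(ii) The chain rule holds as a principal value:*

$$
\partial_t\Phi(w)=\lim_{n\to\infty}\zeta_n\Phi'(w)\,\partial_t w\qquad\text{in }L^2(0,T;V^*).
$$

*(iii) The mapping $w\mapsto\Phi(w)$ is continuous from $\mathcal S$ to $W(0,T)$.*

**Proof** We may assume $\Phi(0)=0$ and $\operatorname{Lip}(\Phi)=1$. Put $q=\Phi(w)$ on $\Omega\times\mathbb R$. The bound in $L^2(0,T;V)$ is immediate. By Lemma 1, $w\in H^1(K^*\times\mathbb R)$ for every $K$. Hence $\partial_tq=\Phi'(w)\partial_t w$ there, and (4.1) holds with $m_K=CM_K$.

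a) *Verification of (4.2).* Let $s=h\ell^{-2}\in(0,1]$. From $\partial_t w=\Delta z+r$, we get

$$
D_hF_K(t)=D_h\Big(\int\chi_K\Phi'(w)\,r\,dx\Big)(t)+\int\chi_K\Phi'(w(t+h))\,D_h\Delta z(t)\,dx+J(t),
$$

where

$$
J(t)=\int\chi_K\big(\Phi'(w(t+h))-\Phi'(w(t))\big)\Delta z(t)\,dx .
$$

By (2.5) and (2.7), the first two terms are bounded in $L^2(\mathbb R)$ by

$$
C\ell^{(N-1)/2}M_K(\ell^{1/2}+s). \tag{4.10}
$$

We turn to $J$. For a.a. $t$, Poincaré's inequality provides an affine function $\pi_t$ with

$$
\|v(t)-\pi_t\|_{1,K}\le C\|\nabla^2v(t)\|_{L^2(K^*)} .
$$

The function $p=z(t)+\pi_t$ has the same second and third derivatives as $z(t)$. Moreover,

$$
w(t)-p=v(t)-\pi_t,\qquad w(t+h)-p=D_hw(t)+v(t)-\pi_t .
$$

We add and subtract $\Phi'(p)$ in $J(t)$ and apply Lemma 3 twice. This gives

$$
|J(t)|\le C\ell^{N/2}A_K(t)^{4/5}e(t)^{1/5},\qquad e(t)=\|D_hw(t)\|_{1,K}+\|\nabla^2v(t)\|_{L^2(K^*)} .
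$$

To estimate $e$, we use $\|D_hw\|_{K^*}\le h\|\partial_t w\|_{K^*}$ and the interpolation inequality

$$
\|\nabla\psi\|_{L^2(K^*)}\le C\big(\eta\|\nabla^2\psi\|_{L^2(K^*)}+\eta^{-1}\|\psi\|_{L^2(K^*)}\big),\qquad0<\eta\le\ell .
$$

With $\psi=D_hw(t)$ and $\eta=\sqrt h$, estimates (2.5) and (2.6) yield

$$
\|e\|_{L^2(\mathbb R)}\le C\ell^{-1/2}M_K\,(s+s^{1/2}+\ell^{1/2}).
$$

By Hölder's inequality and (2.6),

$$
\|J\|_{L^2(\mathbb R)}\le C\ell^{N/2}\|A_K\|_{L^2(\mathbb R)}^{4/5}\|e\|_{L^2(\mathbb R)}^{1/5}\le C\ell^{(N-1)/2}M_K(s+\ell)^{1/10}.
$$

Together with (4.10), this is (4.2) with $\alpha=\frac1{10}$ and $m_K=CM_K$. Theorem 4.1 and (2.4) now prove (i) and (ii).

b) *Continuity.* Let $w_j\to w$ in $\mathcal S$. Since $M_K$ is a seminorm, (2.4) gives $\sum_K|M_K(w_j)-M_K(w)|^2\to0$. By (4.3), the convergence in (ii) is therefore uniform along the sequence.

A Lipschitz function acts continuously on $H^1$ of a bounded Lipschitz domain, see Marcus and Mizel (1979b). We have $w_j\to w$ in $H^1(K^*\times(0,T))$ for each $K$. Hence $\zeta_n\partial_t\Phi(w_j)\to\zeta_n\partial_t\Phi(w)$ in $L^2(Q)$ for each fixed $n$. It follows that $\partial_t\Phi(w_j)\to\partial_t\Phi(w)$ in $L^2(0,T;V^*)$. The same result of Marcus and Mizel, applied in $\Omega$, and dominated convergence give $\Phi(w_j)\to\Phi(w)$ in $L^2(0,T;V)$. □

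**Remark 1** *A continuous function $\Phi$ maps $\mathcal S\cap L^\infty(Q)$ into $W(0,T)$ if and only if it is locally Lipschitz. Sufficiency follows from Theorem 4.3. For necessity, observe that $\mathcal S$ contains all $w=w(t)\in H^1(0,T)$. By Marcus and Mizel (1979a), only locally Lipschitz functions operate on $H^1(0,T)$.*

### 4.4. Consequences for the states

The first corollary answers the question of the Introduction.

**Corollary 1 (Semilinear equations)** *Let Assumption 1 hold.*

*(i) Let $y$ and $\tilde y$ be states with the same initial value and with controls $u,\tilde u\in L^2(\Sigma)$. If $|y|,|\tilde y|\le M$, then*

$$
\|(y-\tilde y)^+\|_{W(0,T)}\le C_M\|u-\tilde u\|_{L^2(\Sigma)},
$$

*where $C_M$ also depends on the Lipschitz constants of $d$ and $b$ on $[-M,M]$.*

*(ii) Suppose in addition that $y_0\in H^1(\Omega)$, $d(\cdot,\cdot,0)\in L^2(Q)$ and $b(\cdot,\cdot,0)\in L^2(\Sigma)$. Then every locally Lipschitz function of a state belongs to $W(0,T)$, and so do the maximum and the minimum of finitely many states.*

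**Proof** (i) The difference $w=y-\tilde y$ solves (2.2) with $w_0=0$, with a source bounded by $C_M|w|$, and with a Neumann datum bounded by $|u-\tilde u|+C_M|w|$. The energy estimate, the trace inequality (5.2) and Gronwall's lemma give $\|w\|_{L^2(0,T;V)}\le C_M\|u-\tilde u\|_{L^2(\Sigma)}$. Hence $\|w\|_{\mathcal S}\le C_M\|u-\tilde u\|_{L^2(\Sigma)}$, and Theorem 4.3 applies.

(ii) Each state belongs to $\mathcal S\cap L^\infty(Q)$. We apply Theorems 4.3 and 4.2. □

Thus Remark 1 of Casas and Tröltzsch (2019) is correct for the function to which it is applied there. It matters that this function is a difference: by Theorem 3.1, the positive part of a single state with $y_0\in L^\infty(\Omega)$ need not belong to $W(0,T)$.

**Corollary 2 (Heat flux through level sets)** *For $w\in\mathcal S$, every Borel function $\beta\in L^1(\mathbb R)$ and every $\phi\in L^2(0,T;V)$,*

$$
\int_Q|\beta(w)|\,|\nabla w|^2|\phi|\,dxdt\le C\|\beta\|_{L^1(\mathbb R)}\|w\|_{\mathcal S}\|\phi\|_{L^2(0,T;V)}.
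$$

*In particular, uniformly in the levels $r_1<r_2$,*

$$
\int_0^T\Big(\frac1{r_2-r_1}\int_{\{r_1<w(t)<r_2\}}|\nabla w|^2dx\Big)^2dt\le C\|w\|_{\mathcal S}^2. \tag{4.11}
$$

**Proof** By monotone convergence, we may assume that $\beta$ is nonnegative and bounded. By density and Fatou's lemma, it suffices to consider nonnegative $\phi\in C^1(\bar Q)$ that vanish near $t=0$ and $t=T$.

Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(s)=\int_0^s\beta$, so that $\operatorname{Lip}(\Phi)\le\|\beta\|_{L^1}$. Since $\Phi'$ is bounded and Lipschitz, smoothing $w$ in time shows that

$$
\int_0^T\langle\partial_t\Phi(w),\phi\rangle\,dt=\int_0^T\langle\partial_t w,\Phi'(w)\phi\rangle\,dt .
$$

Testing (2.2) with $\Phi'(w)\phi$, we obtain

$$
\int_Q\beta(w)|\nabla w|^2\phi\,dxdt=-\int_0^T\langle\partial_t\Phi(w),\phi\rangle\,dt+\int_Q\Phi'(w)(f\phi-\nabla w\cdot\nabla\phi)\,dxdt+\int_\Sigma\Phi'(w)u\phi\,d\sigma dt .
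$$

Theorem 4.3 bounds the first term on the right, and the others are bounded directly. For (4.11), take $\beta=1_{(r_1,r_2)}/(r_2-r_1)$ and $\phi=\phi(t)$. □

By the coarea formula, the bracket in (4.11) is the mean heat flux through the isotherms between $r_1$ and $r_2$. The classical truncation estimate of Boccardo and Gallouët (1989) bounds it in $L^1(0,T)$. For harmonic functions, a related quantity is the density of the area integral, studied by Gundy and Silverstein (1985).

## 5. Appendix

We prove the estimate used in Theorem 2.1. Parabolic estimates of this kind are known from Brown (1989a, 1989b), and no novelty is claimed here. We include a short reduction to the following elliptic result.

*If $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain and $U\in H^1(\Omega)$ is harmonic with $\partial_nU\in L^2(\Gamma)$, then*

$$
\int_\Omega\delta\,|\nabla^2U|^2dx\le C\|\partial_nU\|_{L^2(\Gamma)}^2. \tag{5.1}
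$$

This is the theorem of Jerison and Kenig (1981), combined with the area integral estimate of Dahlberg (1980). It is equivalent to $H^{3/2}$-regularity for the Neumann problem, see Jerison and Kenig (1995), Section 4. We also use the trace inequality

$$
\|Z\|_{L^2(\Gamma)}^2\le C\big(\rho\|\nabla Z\|_{L^2(\Omega)}^2+\rho^{-1}\|Z\|_{L^2(\Omega)}^2\big),\qquad0<\rho\le1, \tag{5.2}
$$

from Grisvard (1985), Theorem 1.5.1.10.

**Lemma 4 (Resolvent estimate)** *Let $\lambda=1+i\tau$ with $\tau\in\mathbb R$, and let $g\in L^2(\Gamma)$. The weak solution of $-\Delta Z+\lambda Z=0$, $\partial_nZ=g$ satisfies*

$$
|\lambda|^{3/4}\|Z\|_{L^2(\Omega)}+|\lambda|^{1/4}\|\nabla Z\|_{L^2(\Omega)}+\|\delta^{1/2}\nabla^2Z\|_{L^2(\Omega)}\le C\|g\|_{L^2(\Gamma)},
$$

*with $C$ independent of $\tau$.*

**Proof** Put $\rho=|\lambda|^{-1/2}$. Unmarked norms are those of $L^2(\Omega)$.

a) *Energy estimate.* Test with $\bar Z$ and take real and imaginary parts. This gives

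$$
E^2:=\|\nabla Z\|^2+\rho^{-2}\|Z\|^2\le2\|g\|_{L^2(\Gamma)}\|Z\|_{L^2(\Gamma)} .
$$

By (5.2), $\|Z\|_{L^2(\Gamma)}\le C\rho^{1/2}E$. Hence

$$
E\le C\rho^{1/2}\|g\|_{L^2(\Gamma)},\qquad\|Z\|_{L^2(\Gamma)}\le C\rho\|g\|_{L^2(\Gamma)}, \tag{5.3}
$$

which bounds the first two terms in the lemma.

b) *The region $\delta>\rho$.* Each derivative $Y=\partial_jZ$ solves $-\Delta Y+\lambda Y=0$. Test with $((\delta-\varepsilon)^+)^2\,\bar Y$, take the real part, and let $\varepsilon\to0$. We find $\|\delta\nabla Y\|\le2\|Y\|$. Therefore,

$$
\int_{\{\delta>\rho\}}\delta|\nabla^2Z|^2dx\le4\rho^{-1}\|\nabla Z\|^2\le C\|g\|_{L^2(\Gamma)}^2 .
$$

c) *The region $\delta\le\rho$.* If $N=1$, then $Z''=\lambda Z$ and (5.3) suffices. Let $N\ge2$. Take a partition of unity $(\eta_i)$ of $\mathbb R^N$, supported in cubes of side $2\rho$ with bounded overlap, such that $|\nabla^j\eta_i|\le C\rho^{-j}$ for $j\le2$. Then $Z_i=\eta_iZ$ satisfies

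$$
\Delta Z_i=f_i:=\lambda\eta_iZ+2\nabla\eta_i\cdot\nabla Z+Z\Delta\eta_i,\qquad\partial_nZ_i=g_i:=\eta_ig+Z\,\partial_n\eta_i .
$$

From (5.3) we obtain

$$
\sum_i\big(\rho\|f_i\|^2+\|g_i\|_{L^2(\Gamma)}^2\big)\le C\|g\|_{L^2(\Gamma)}^2. \tag{5.4}
$$

Fix a ball $B\supset\bar\Omega$, and let $P_i\in H^2(B)\cap H_0^1(B)$ solve $\Delta P_i=f_i1_\Omega$. Then $\|\nabla^2P_i\|\le C\|f_i\|$. For $m=2N/(N+1)$, the trace operator maps $W^{1,m}(\Omega)$ to $L^2(\Gamma)$. The Calderón–Zygmund estimate and Hölder's inequality on the support of $f_i$ give

$$
\|\partial_nP_i\|_{L^2(\Gamma)}\le C\|P_i\|_{W^{2,m}(B)}\le C\|f_i\|_{L^m(\Omega)}\le C\rho^{1/2}\|f_i\| .
$$

The function $Z_i-P_i$ is harmonic in $\Omega$ and has normal derivative $g_i-\partial_nP_i$. By (5.1),

$$
\int_{\{\delta\le\rho\}}\delta|\nabla^2Z_i|^2dx\le C\big(\|g_i\|_{L^2(\Gamma)}^2+\rho\|f_i\|^2\big).
$$

Since $Z=\sum_iZ_i$ and the supports have bounded overlap, (5.4) completes the proof. □
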